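# EXACT LOCALITY LIMITS OF MESSAGE PASSING FROM ONE RESIDUAL IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much argument does the half-diameter law for message passing need? Anonymous (2027) showed that minimizing a sourced Dirichlet energy on a path of diameter $D$ takes exactly $\lfloor (D-1)/2\rfloor$ rounds, and that both flooding and a polynomial filter achieve this depth. The lower bound, the flooding algorithm and the filter were analyzed separately. We obtain all three from the residual of one piecewise linear vector. This residual is supported on two vertices that have not yet seen a source, so convexity shows that no local algorithm improves on the vector. It also equals the vector's second difference in time, which gives the filter. The argument uses no eigenvectors, trigonometry or polynomial interpolation. It attains the minimax gap $\frac{a^2}{2}(D-2K-2)_+$ at every depth $K$, where $a$ is the source amplitude. The same convexity step proves the exact minimax theorem on arbitrary weighted graphs.

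## 1 INTRODUCTION

Place sources $+a$ and $-a$ at the ends of a path, in an unknown order, and ask every vertex for its electrical potential after $K$ rounds of communication. The main theorem of Anonymous (2027), cited below as [A], has three parts (Theorems 3.4 and 3.5, Corollary D.1 and Proposition 4.2 there).

1. Every algorithm has expected energy gap at least $\frac{a^2}{2}(D-2K-2)_+$ on one of the two orientations. Nonlinear computation, unbounded messages, labels and randomness are all permitted.
2. Flooding is exact after $K^\star=\lfloor (D-1)/2\rfloor$ rounds. Hence $K^\star$ is the exact complexity for every target gap below $a^2/2$.
3. A polynomial filter of degree $K^\star$ is exact, and none of smaller degree is.

The proof in [A] is the only earlier one we know. It charges and counts the edges hidden from the sources for part 1, and checks flooding for odd and even $D$ for part 2. For part 3 it diagonalizes the Laplacian, determines the excited modes, interpolates $1/\lambda$ at their eigenvalues, and counts roots.

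**Why one computation suffices.** We let the algorithm certify its own optimality. Each source contributes a linear ramp that reaches zero at distance $t$. For integers $0\le t\le D/2$, the sum $u^t$ of the two ramps satisfies

$$b-Lu^t\;=\;a(e_t-e_{D-t})\;=\;u^{t+1}-2u^t+u^{t-1},$$

where $b$ is the source vector and $L$ the Laplacian. The ramps themselves are the flooding algorithm, the first equality gives the lower bound, and the second gives the filter.

**Contributions and scope.** *(i) Any weighted graph.* One tangent inequality (Lemma 3.1) replaces the two separate lower-bound arguments for Theorems 3.1 and 3.3 of [A]. *(ii) Paths.* That inequality and the identity above prove parts 1–3 at full strength (Theorem 3.3 and Proposition 4.1). They also give an explicit optimal filter at every depth, whose existence [A] observes numerically in its Figure 5(a), and the exact complexity at every accuracy. Part 1 taken alone already has a short proof in [A]. The saving here comes from merging the arguments and removing the spectral analysis. No result of [A] is assumed.

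The model and the averaging over two indistinguishable orientations are taken from [A]. Ramps with concentrated residuals are familiar from the tridiagonal quadratic of Nesterov (2004), and our recurrence is a case of the heavy-ball method of Polyak (1964). Appendix A gives further credits.

## 2 PROBLEM AND LOCAL MODEL

### 2.1 Sourced Dirichlet energy

Let $G$ be a finite connected graph with positive edge weights $w_{ij}$ and Laplacian

$$L=\sum_{\{i,j\}\in E}w_{ij}(e_i-e_j)(e_i-e_j)^\top .$$

Fix $b\neq0$ with $\mathbf 1^\top b=0$, and let $\phi$ be the mean-zero solution of $L\phi=b$. For an orientation $\sigma\in\{\pm1\}$, the energy is $F_\sigma(x)=\frac12x^\top Lx-\sigma b^\top x$. Completing the square gives

$$\operatorname{gap}_\sigma(x):=F_\sigma(x)-\min F_\sigma=\tfrac12(x-\sigma\phi)^\top L(x-\sigma\phi). \tag{1}$$

In particular, $\operatorname{gap}_\sigma(\sigma z)=\operatorname{gap}_+(z)$ for every $z$.

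The *path instance* has vertices $0,\dots,D$ with $D\ge1$, unit weights, and $b=a(e_0-e_D)$ with $a>0$. Here

$$Lx=\sum_{i=0}^{D-1}(x_i-x_{i+1})(e_i-e_{i+1}). \tag{2}$$

When every drop $x_i-x_{i+1}$ equals $a$, this sum telescopes to $b$. Thus $\phi_i=a(D/2-i)$.

### 2.2 Local algorithms

Vertex $i$ holds its source value $\sigma b_i$ and a label. Labels may contain anything independent of $\sigma$, including identifiers and edge weights. On the path, $D$ is known.

**Definition 2.1 ($K$-local algorithm).** *A deterministic algorithm is $K$-local if its output at each vertex is a function of that vertex's rooted $K$-hop neighborhood, with its labels and source values. A randomized algorithm may also use private or shared coins independent of $\sigma$. Writing $x_\sigma$ for the output vector, the* worst gap *of the algorithm is $\max_\sigma\mathbb E\operatorname{gap}_\sigma(x_\sigma)$.*

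Let $K^{\rm loc}_\varepsilon$ and $K^{\rm rand}_\varepsilon$ be the least depths at which deterministic and randomized algorithms, respectively, achieve worst gap at most $\varepsilon$.

Let $U_K$ be the set of *hidden* vertices, those more than $K$ hops from $\operatorname{supp}b$. A hidden vertex sees the same input under both orientations. Therefore, for each fixed value of the coins,

$$x_+=x_-\quad\text{on }U_K. \tag{3}$$

## 3 LOCAL OPTIMALITY AND EXACT PATH COMPLEXITY

### 3.1 Hidden residuals on a general graph

**Lemma 3.1 (A hidden residual certifies optimality).** *Suppose that $z$ vanishes on $U_K$ and that its residual $r=b-Lz$ vanishes off $U_K$. Then every $K$-local algorithm, deterministic or randomized, has worst gap at least $\operatorname{gap}_+(z)$.*

*Proof.* The convex function $\operatorname{gap}_\sigma$ has gradient $-\sigma r$ at $\sigma z$, and $r^\top z=0$. Hence

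$$\operatorname{gap}_\sigma(x_\sigma)\ \ge\ \operatorname{gap}_+(z)-\sigma\,r^\top x_\sigma .$$

For fixed coins, $r^\top x_+=r^\top x_-$ by (3), so the last term averages to zero over $\sigma$. Now average over the coins, and bound the maximum over $\sigma$ below by the mean. □

This lemma is all that the path proof needs. It also yields both general-graph theorems of [A].

**Theorem 3.2 (Exact minimax on any graph; [A], Theorems 3.1 and 3.3).** *Let*

$$V_K=\min\{\operatorname{gap}_+(z): z=0\text{ on }U_K\}.$$

*Every $K$-local algorithm has worst gap at least $V_K$, and a deterministic one with suitable labels attains it. The value $V_K$ is non-increasing in $K$, and*

$$V_K\ \ge\ \frac12\sum_{\{i,j\}\in E,\ i,j\in U_K}w_{ij}(\phi_i-\phi_j)^2 .$$

*Proof.* Let $z$ solve this least-squares problem. Stationarity in the free coordinates says that $b-Lz=0$ off $U_K$, so Lemma 3.1 gives the lower bound. For attainment, label vertex $i$ with $(z_i,b_i)$. A vertex that sees a source can then read off $\sigma$ and output $\sigma z_i$, while a hidden vertex outputs $0=\sigma z_i$. Monotonicity holds because $U_K$ shrinks as $K$ grows. For the last inequality, keep in (1) only the edges inside $U_K$, where $z$ vanishes. □

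### 3.2 Two ramps on the path

Write $s_+=\max(s,0)$. For real $t$, define

$$u^t_i=a\,(t-i)_+-a\,\big(t-(D-i)\big)_+ ,\qquad 0\le i\le D. \tag{4}$$

The identity $s_+-(-s)_+=s$ gives $u^{D/2}=\phi$.

For an integer $0\le t\le D/2$, the vector $u^t$ drops by $a$ on each of the first $t$ and last $t$ edges, and vanishes on $\{t,\dots,D-t\}$. So $\phi-u^t$ drops by $a$ on the $D-2t$ middle edges and by $0$ on the others. Substituting into (1) and (2),

$$\operatorname{gap}_+(u^t)=\frac{a^2}{2}(D-2t),\qquad b-Lu^t=a(e_t-e_{D-t}). \tag{5}$$

**Theorem 3.3 (Exact path complexity).** *For every $K\ge0$, the least worst gap of a $K$-local algorithm on the path, deterministic or randomized, is*

$$\frac{a^2}{2}(D-2K-2)_+ . \tag{6}$$

*Deterministic flooding attains it without labels, and returns the mean-zero minimizer at $K^\star=\lfloor (D-1)/2\rfloor$. For every $\varepsilon\ge0$, both complexities equal $\lceil D/2-1-\varepsilon/a^2\rceil_+$. In particular, for $0\le\varepsilon<a^2/2$,*

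$$\boxed{K^{\rm loc}_\varepsilon=K^{\rm rand}_\varepsilon=\left\lfloor\frac{D-1}{2}\right\rfloor .}$$

*Proof.* Put $t=\min(K+1,D/2)$. For $K$ rounds, flood each source value together with a hop count. Each vertex outputs the sum of $s\,(t-d)_+$ over the sources it has heard from, where $s$ is the source value and $d$ its distance. A source that has not arrived has $d\ge K+1\ge t$ and would contribute zero. The output is therefore $\sigma u^t$.

If $K+1\ge D/2$, which is equivalent to $K\ge K^\star$, the output is the minimizer $\sigma\phi$. Otherwise $t=K+1$ and $U_K=\{t,\dots,D-t\}$. The vector $u^t$ vanishes on this set, and by (5) its residual is supported there and its gap is (6). Lemma 3.1 shows that no algorithm does better.

The complexity is the least $K\ge0$ for which (6) is at most $\varepsilon$, which is the stated ceiling. Since (6) is an integer multiple of $a^2/2$, a target below $a^2/2$ is met exactly when (6) vanishes, that is, when $K\ge K^\star$. □

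| $K$ | output $u^{K+1}$ | residual | gap |
|---|---|---|---|
| 0 | $(1,0,0,0,0,0,-1)$ | $(0,1,0,0,0,-1,0)$ | 2 |
| 1 | $(2,1,0,0,0,-1,-2)$ | $(0,0,1,0,-1,0,0)$ | 1 |
| 2 | $(3,2,1,0,-1,-2,-3)$ | $(0,0,0,0,0,0,0)$ | 0 |

Table 1: The case $D=6$, $a=1$, $\sigma=+1$. The two residual charges stay one hop ahead of the messages until they meet and cancel.

**Relation to SOURCEFLOOD.** At $K=K^\star$ we have $t=D/2$ and $2K<D$. Each vertex then hears at most one source, and our rule is exactly the SOURCEFLOOD rule of [A]. At smaller depths the shorter ramp matters. For $D=4$ and $K=0$, SOURCEFLOOD outputs $\sigma a(2,0,0,0,-2)$ with gap $2a^2$, whereas $\sigma u^1$ has the optimal gap $a^2$.

## 4 RELATION TO GRAPH FILTERS AND GNN MODELS

### 4.1 The ramps are polynomial filters

A polynomial filter outputs $p(L)\sigma b$. Each multiplication by $L$ costs one round, so a filter of degree at most $K$ is $K$-local.

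**Proposition 4.1 (Filters are optimal at every depth).** *On the path, a filter of degree at most $K$, with coefficients depending only on $D$ and $K$, attains (6). At $K=K^\star$ it returns $\sigma\phi$. No filter of degree below $K^\star$ is exact for either orientation.*

*Proof.* On the integers, the second difference of $k\mapsto(k-i)_+$ is $1$ at $k=i$ and $0$ elsewhere. Hence (4) and (5) give, for integers $0\le k\le D/2$,

$$u^{k+1}-2u^k+u^{k-1}=a(e_k-e_{D-k})=b-Lu^k. \tag{7}$$

Since $u^{-1}=u^0=0$, induction gives $u^k=q_k(L)b$ for $0\le k\le\lceil D/2\rceil$, where

$$q_{-1}=q_0=0,\qquad q_{k+1}(\lambda)=1+(2-\lambda)q_k(\lambda)-q_{k-1}(\lambda),$$

and $\deg q_k\le k-1$.

Again put $t=\min(K+1,D/2)$. Formula (4) is affine in $t$ between consecutive integers, and $2t$ is an integer. Thus $p=\frac12(q_{\lfloor t\rfloor}+q_{\lceil t\rceil})$ satisfies $p(L)\sigma b=\sigma u^t$, which is the optimal output of Theorem 3.3. Its degree is at most $\lceil t\rceil-1\le K$.

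Finally, any filter has the same gap on both orientations. For degree below $K^\star$, that gap is positive by Theorem 3.3. □

### 4.2 Message-passing interpretation

A network with $K$ message-passing layers and a nodewise scalar readout satisfies (3), provided $\sigma$ enters only through the source values. The lower bounds therefore hold for all widths and all trained weights. Conversely, (7) shows that on the path an optimal network can be linear, with each vertex storing only its source value and its last two iterates.

## 5 LIMITATIONS

The ramps and their recurrence are specific to the unweighted path with endpoint sources. On general graphs, attainment relies on precomputed labels, as it does in [A]. We do not revisit that paper's experiments, its Chebyshev baseline, or its extensions to strips, spiders and non-quadratic energies.

## 6 CONCLUSION

A local output $\sigma z$ is minimax optimal once its residual lies entirely on hidden vertices. On a path, two ramps have this property, and computing their residual yields the lower bound, the optimality of flooding and the polynomial filter together.

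## A RELATED WORK

**Locality lower bounds.** Arguments from identical local views are standard in distributed computing (Linial, 1992), and fixing the coins against a random input is the easy direction of Yao's principle (Yao, 1977). The value $V_K$, its attainment through labels and its comparison with hidden edges are due to [A], whose introduction also states the closed form (6). Our proof of Theorem 3.2 differs from that of [A] only in the lower-bound step. Ravi (2026) proves a related hop lower bound for nonlinear models of power flow, with error measured on individual lines. Rüde (2026) studies experimentally how propagation by one edge per iteration limits conjugate gradients.

**Restricted minimizers.** The hypothesis of Lemma 3.1 is the usual Galerkin condition for minimizing a quadratic over a coordinate subspace. In the tridiagonal example of Nesterov (2004, Section 2.1.2), such minimizers are linear ramps, and they bound methods whose iterates lie in the span of earlier gradients. Here (3) takes the place of the span assumption. Rebeschini & Tatikonda (2015) analyze network-flow problems restricted to a subgraph around a perturbation.

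**Momentum and waves.** Recurrence (7) is the heavy-ball iteration (Polyak, 1964) with step size and momentum both equal to one. Equivalently, it is the classical leapfrog scheme for a forced wave equation. Berthier et al. (2020) interpret a message-passing algorithm for gossip as a polynomial iteration, and Berthier & Li (2022) connect second-order gossip iterations to a damped wave equation.
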